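# How Many Clusterings Does Ensemble Clustering Need? A Coding-Theoretic Approach

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given $m$ partitions of $N$ objects into $k$ clusters, each held by a sensor, ensemble clustering asks for a partition of least total matching distance to them. We study how many of the partitions must be read to obtain a $(1+\epsilon)$-approximation in the worst case, with unlimited computation. If the sensors agreed on the names of the clusters, a number depending only on $\epsilon$ would suffice. We show that without common names, the matchings can decode error-correcting codes.

As a result, for some absolute constant $\epsilon$, no polylogarithmic number of partitions is enough. For every $a<1$, at least $k^a$ are needed at an accuracy $\epsilon=1/\mathrm{polylog}\,k$. Both bounds also hold for coresets. Conversely, a uniform sample of $O(k\epsilon^{-6}\log(k/\epsilon))$ partitions always suffices, so the best exponent of $k$ among bounds polynomial in $1/\epsilon$ is exactly one. For each fixed $\epsilon$, a sample of size $O_\epsilon(k^{1-c})$ suffices, with $c=c(\epsilon)>0$. We relate the gap that remains for fixed $\epsilon$ to long-standing questions on locally decodable codes and private information retrieval.

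**CCS Concepts:** Theory of computation → Sample complexity; Error-correcting codes. Networks → Network algorithms.

**Keywords:** Ensemble Clustering; Sensor Networks; Sampling; Coresets; Locally Decodable Codes

## 1. INTRODUCTION

Clusterings of the same objects often disagree, whether they come from different algorithms or from different observers. *Ensemble clustering* [18] combines them into a single partition. Every member of the ensemble has to be computed, stored and transmitted, so it is a basic question how many members are needed.

The question is especially pressing in the setting of Ding, Su and Xu [10]. There, each node of a sensor network holds a clustering, and the difference of two clusterings is the cost of a minimum weight matching between their clusters. Their algorithm starts from a randomly chosen node, whose clustering is already a constant-factor approximation. It then improves this solution in rounds that involve every node. One would like to reach nearly optimal quality while leaving most sensors asleep.

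This appears plausible. If all sensors used the same cluster names, a plurality vote among $O(1/\epsilon^2)$ random sensors would be a $(1+\epsilon)$-approximation, whatever the number $N$ of objects and the number $k$ of clusters. One might expect unknown names to cost another factor of $\log k$. We prove that they cost much more.

**Related work.** Topchy *et al.* [19] proved that the consensus of a growing sample converges, under assumptions on the noise. Jain [14] studied the asymptotic behavior of mean partitions under weaker assumptions. For objectives built on pairs of objects, small samples are known to work well: Cordner and Kollios [7] sample the input clusterings, and [20] gives a generalization bound whose dependence on the ensemble size $s$ is $\sqrt{(\log N)/s}$.

The closest result for the matching distance is due to Ding and Liu [9]. They construct coresets of $\tilde O(k/\epsilon^4)$ inputs for the geometric model of [10], in which the output may be fractional. For the matching distance we know of no earlier superlogarithmic lower bound, and of no upper bound sublinear in $k$.

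Locally decodable codes (LDCs) were formalized by Katz and Trevisan [15], and we use the codes of Efremenko [12]. The idea that LDCs obstruct laws of large numbers comes from Briët, Naor and Regev [4], who treat tensor norms, and from Briët, Dvir and Gopi [3], who treat smooth functions on the cube. Our task is to show that the same phenomenon occurs in one fixed, standard clustering objective, and that it affects every algorithm that seeks the optimum.

**Our contributions.** Let $s(k,\epsilon)$ be the number of clusterings that must be read to find a $(1+\epsilon)$-approximate partition (Definition 2).

**(1).** Every binary LDC gives a lower bound on $s(k,\epsilon)$ (Section 3). In particular, for an absolute constant $\epsilon_0>0$, every fixed $a\in(0,1)$, and all large $k$,
$$s(k,\epsilon_0)\ge \exp\Big(\Omega\Big(\frac{(\log\log k)^2}{\log\log\log k}\Big)\Big),\qquad s\big(k,(\log k)^{-7/(1-a)}\big)\ge k^a .$$
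The same bounds hold for coresets. Thus the factor $k$ in [9] cannot be replaced by $k^a$ while keeping a polynomial dependence on $1/\epsilon$.

**(2).** Uniform sampling gives $s(k,\epsilon)=O(k\epsilon^{-6}\log(k/\epsilon))$, which matches this exponent. For every fixed $\epsilon$ it gives the sublinear bound $O_\epsilon(k^{1-c(\epsilon)})$ (Section 4).

**(3).** We do not determine the growth of $s(k,\epsilon)$ for fixed $\epsilon$, but we identify an obstacle on each side (Section 5). A bound of $k^{o(1)}$ for all fixed $\epsilon$ would prove that binary constant-query LDCs have superpolynomial length. A lower bound of $k^{\Omega(1)}$, for additive error $\epsilon N$ and $N\le k^{O(1)}$, would give multi-round private information retrieval with a constant number of servers and logarithmic communication.

These results concern information. We make no claim about running time.

## 2. PRELIMINARIES

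A *clustering* is a partition of $N$ objects into $k$ clusters, some of which may be empty. We write $\mathbf 1_S$ for the indicator vector of a set $S$.

**Definition 1 (Ensemble Clustering).** *For clusterings $P=(P_1,\dots,P_k)$ and $C=(T_1,\dots,T_k)$, let*
$$\mathrm{agr}(P,C)=\max_\pi\sum_l|P_l\cap T_{\pi(l)}|,\qquad d(P,C)=N-\mathrm{agr}(P,C),$$
*where $\pi$ ranges over permutations. For an ensemble $C_1,\dots,C_m$, put $\mathrm{cost}(P)=\frac1m\sum_j d(P,C_j)$, and let $\mathrm{OPT}$ be its minimum over all clusterings $P$.*

**Remark 1.** The function $d$ is a metric. It counts the objects that are misplaced under the best matching, and it is half of the difference $\Delta$ used in [10].

### 2.1 Reading Few Sensors

**Definition 2 (Sample Complexity).** *$s(k,\epsilon)$ is the least $s$ for which some randomized algorithm, on every ensemble with any $N$ and $m$, reads at most $s$ clusterings and returns a clustering of cost at most $(1+\epsilon)\mathrm{OPT}$ with probability at least $2/3$. It may choose adaptively which clusterings to read.*

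**Definition 3 (Coreset).** *An $\epsilon$-coreset is a subset of the ensemble with weights $w_j\ge0$ such that $|\sum_j w_j\,d(P,C_j)-\mathrm{cost}(P)|\le\epsilon\,\mathrm{cost}(P)$ for every clustering $P$.*

A coreset may be chosen with knowledge of the whole ensemble.

**Main challenges.** For a lower bound, it is not enough that a sample misjudges some clustering. Every nearly optimal clustering must depend on sensors that were not read. For an upper bound, there are about $k^N$ candidate solutions. Even a short description of each cluster leaves a union bound that costs $k$ samples.

## 3. FROM CODES TO ENSEMBLES

We use codes in the following form.

**Definition 4 (Parity Code).** *Let $q\ge3$ and $\delta>0$. An $(n,L,q,\delta)$-code consists of a map $\mathrm{Enc}:\{\pm1\}^L\to\{\pm1\}^n$ and families $M_1,\dots,M_L$, each made of pairwise disjoint $q$-subsets of $[n]$, such that the score*
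$$S_b(x)=\frac1L\sum_{j=1}^L b_j\cdot\frac qn\sum_{Q\in M_j}\prod_{i\in Q}x_i$$
*satisfies $\mathbb E_b\,S_b(\mathrm{Enc}(b))\ge\delta$ for uniformly random $b$.*

The coefficient of each $b_j$ in $S_b(x)$ has absolute value at most $1/L$. Fix such a code and any $k\ge3n$. We will build an ensemble in which each sensor knows at most one bit of $b$, and in which minimizing the cost amounts to maximizing $S_b$.

### 3.1 The Construction

**Mapping.** Put $h=\lceil q/2\rceil\ge2$. For each $i\in[n]$, create a *gadget* consisting of two *blocks* $A_i^+,A_i^-$ of $h$ objects each and one further object $t_i$, the *token*. Thus $N=(2h+1)n\le2qn$. A word $x\in\{\pm1\}^n$ is mapped to the clustering $P_x$ whose nonempty clusters are
$$A_i^{x_i}\cup\{t_i\}\quad\text{and}\quad A_i^{-x_i},\qquad i\in[n].$$
Let $F^+$ and $F^-$ be the images of the two constant words. These two clusterings will confine the solution to the image of the mapping.

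**Lemma 1.** *For a clustering $P$, put $\mathrm{exc}(P)=d(P,F^+)+d(P,F^-)-n$. There is a word $x=x(P)$ with $d(P,P_x)\le2\,\mathrm{exc}(P)$. Moreover, $\mathrm{exc}(P_x)=0$ for every word $x$.*

*Proof.* Fix optimal matchings $\pi^+$ and $\pi^-$ of $P$ with $F^+$ and $F^-$. Let $\omega_i$ be the number of objects of gadget $i$ misplaced under $\pi^+$, plus the number misplaced under $\pi^-$. Then $\mathrm{exc}(P)=\sum_i(\omega_i-1)$.

Suppose that $\omega_i\le1$. For some sign $\beta$, no object of the gadget is misplaced under $\pi^\beta$, so $P$ and $F^\beta$ induce the same partition of the gadget. The objects of a block are then either all misplaced or all correctly placed under $\pi^{-\beta}$. Since $h\ge2$, they are correctly placed. The token is therefore misplaced under $\pi^{-\beta}$, and $\omega_i=1$. In this case set $x_i=\beta$. If $\omega_i\ge2$, set $x_i=+1$.

Identify the nonempty clusters of $P_x$ and $F^+$ by their blocks, and match $P$ with $P_x$ by $\pi^+$. A gadget with $\omega_i=1$ has no misplaced object. Any other gadget has at most $\omega_i\le2(\omega_i-1)$ of them. This proves the first claim, and shows that $\mathrm{exc}\ge0$. Matching by blocks gives $\mathrm{exc}(P_x)\le0$ for every $x$. □

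Next we construct clusterings whose distance to $P_x$ measures parities of $x$. It will be important that the signal decays only polynomially in $q$.

**Lemma 2.** *There is $\theta\in[\frac1{4q},\frac14]$, depending only on $q$, with the following property. Let $M$ be a family of disjoint $q$-subsets of $[n]$. There is a number $c_M$ and, for each $\beta=\pm1$, a list of $J=\lceil1024q^5/\delta^2\rceil$ clusterings whose average distance to $P_x$ is within $\theta\delta n/(8q)$ of*
$$c_M-\theta\beta\sum_{Q\in M}\prod_{i\in Q}x_i \tag{1}$$
*for every word $x$.*

*Proof.* For $\sigma\in\{\pm1\}^n$, define a clustering $C_\sigma$ as follows.

- Every token is a singleton cluster.
- For each $Q\in M$, write the blocks $A_i^{\sigma_i}$, $i\in Q$, as the rows of a $q\times h$ array. Each column is a cluster.
- Every other block is a cluster.

There are at most $3n$ clusters.

We compute $\mathrm{agr}(P_x,C_\sigma)$. A cluster of $P_x$ whose block is not a row can gain at most $h$, and it gains $h$ from its own block. A cluster whose block is a row can gain at most $1$. If $x_i=\sigma_i$, it contains its token and can be matched with that singleton. Otherwise it needs one of the $h$ columns of its array. So the rows of $Q$ gain $\min(q,\ h+|\{i\in Q:x_i=\sigma_i\}|)$ in total.

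Put $r=q-h=\lfloor q/2\rfloor$, and define $\psi(y)=(r-|\{i:y_i=1\}|)^+$ for $y\in\{\pm1\}^q$. Then
$$d(P_x,C_\sigma)=c'_M+\sum_{Q\in M}\psi\big((x_i\sigma_i)_{i\in Q}\big),\tag{2}$$
where $c'_M$ depends on neither $x$ nor $\sigma$.

The Fourier coefficient of $\psi$ at the full product $y_1\cdots y_q$ is
$$\hat\psi=(-2)^{-q}\sum_{t}(-1)^t\binom qt(r-t)^+=(-2)^{-q}(-1)^{r-1}\binom{q-2}{r-1},$$
because the sum is the coefficient of $z^{r-1}$ in $(1-z)^q(1-z)^{-2}$. Set $\theta=|\hat\psi|$. The binomial coefficient is the largest in its row, so $\frac1{4q}\le\theta\le\frac14$.

Draw $\sigma$ uniformly subject to $\prod_{i\in Q}\sigma_i=-\beta\,\mathrm{sign}(\hat\psi)$ for all $Q\in M$. Every Fourier term of $\psi$ averages to zero, except the constant term and the full product. Hence the expectation of (2) has the form (1).

Take $J$ independent draws. For fixed $x$, the sum of their distances involves at most $Jn/q$ independent terms in $[0,q]$. By Hoeffding's inequality, the allowed error is exceeded with probability at most
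$$2\exp\big(-J\theta^2\delta^2n/(32q^3)\big)\le2e^{-2n}.$$
A union bound over the $2^n$ words completes the proof. □

**The ensemble.** For $b\in\{\pm1\}^L$, the ensemble $\mathcal E_b$ has $m=5LJ$ sensors. Of these, $2LJ$ hold $F^+$ and $2LJ$ hold $F^-$. For each $j\in[L]$, another $J$ sensors hold the list of Lemma 2 for $M_j$ and $\beta=b_j$.

**Lemma 3.** *Let $\epsilon=\delta/(160q^3)$, and let $\mathcal P$ be a set of clusterings. The fraction of messages $b$ for which some $P\in\mathcal P$ has cost at most $\mathrm{OPT}+\epsilon N$ on $\mathcal E_b$ is at most $(|\mathcal P|+1)e^{-\delta^2L/32}$.*

*Proof.* Replace $P$ by $P_{x(P)}$. By Lemma 1, the contribution of $F^+$ and $F^-$ to the cost falls by $\frac25\mathrm{exc}(P)$. By the triangle inequality, the contribution of the other sensors rises by at most $\frac15\cdot2\,\mathrm{exc}(P)$. So for every $b$,
$$\mathrm{cost}(P)\ge\mathrm{cost}(P_{x(P)}).\tag{3}$$
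Put $u=\theta n/(5q)$. By Lemma 2, there is a constant $c_0$ such that for all $b$ and $x$,
$$\big|\mathrm{cost}(P_x)-c_0+uS_b(x)\big|\le u\delta/8.\tag{4}$$

The function $b\mapsto\max_xS_b(x)$ has mean at least $\delta$, and changes by at most $2/L$ when one bit changes. By McDiarmid's inequality, it is below $3\delta/4$ with probability at most $e^{-\delta^2L/32}$. The word $x(P)$ does not depend on $b$. So by Hoeffding's inequality, $S_b(x(P))\ge\delta/4$ with probability at most $e^{-\delta^2L/32}$ for each $P\in\mathcal P$.

If none of these events occurs, (3) and (4) show that every $P\in\mathcal P$ has
$$\mathrm{cost}(P)-\mathrm{OPT}>u\delta/4\ge\frac{\delta n}{80q^2}\ge\epsilon N.\qquad\square$$

**Theorem 1.** *Suppose that an $(n,L,q,\delta)$-code exists and $\delta^2L\ge100$. Let $k\ge3n$ and $\epsilon=\delta/(160q^3)$. Then*
$$s(k,\epsilon)\ge\delta^2L/100.$$
*Moreover, some ensemble with $N\le2qn$ and $m=O(Lq^5/\delta^2)$ has only $(\epsilon/4)$-coresets of size $\Omega(\delta^2L/\log(mN/\epsilon))$.*

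*Proof.* Since $\mathrm{OPT}\le N$, Lemma 3 applies to $(1+\epsilon)$-approximations. As $b$ varies, each sensor has at most two possible contents. An algorithm with fixed random bits that reads $s$ sensors therefore has at most $2^s$ outputs. For some choice of the random bits it succeeds on two thirds of the messages. Hence $(2^s+1)e^{-\delta^2L/32}\ge2/3$, which gives $s\ge\delta^2L/32-2\ge\delta^2L/100$.

Now suppose that every $\mathcal E_b$ has an $(\epsilon/4)$-coreset of size at most $s$. Every weight is at most $2N$, since every clustering is at distance at least $1$ from some $P_x$. Round the weights down to multiples of $\epsilon/(4mN)$. This changes each estimate by at most $\epsilon/4$, while $\mathrm{cost}(P_x)\ge2n/5\ge1$.

By (3), some $P_x$ is optimal. So the $P_x$ of least rounded estimate has approximation ratio at most $(1+\epsilon/4)/(1-\epsilon/2)\le1+\epsilon$. There are $(mN/\epsilon)^{O(s)}$ rounded coresets over all $b$. Applying Lemma 3 to their minimizers gives the bound. □

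**Remark 2.** The proof uses the coreset inequality only at the clusterings $P_x$. By (4), each of them costs at most $2\,\mathrm{OPT}$, and so lies within distance $3\,\mathrm{cost}(C_j)$ of every input $C_j$. The guarantee in [9] covers all solutions within distance $4\,\mathrm{cost}(C_j)$ of a chosen input. Hence the lower bound applies to the coresets of that paper too.

### 3.2 Choosing the Code

A binary LDC encodes $L$ bits by $n$ bits, so that any message bit can be guessed with a positive advantage from $q$ queries to a corrupted codeword. We call a family of such codes *constant-query* if $q$, the tolerated fraction of errors and the advantage are positive constants. We use two published facts.

- There are binary 3-query LDCs of this kind with length $\exp(\exp(O(\sqrt{\log L\log\log L})))$ [12].
- In a binary constant-query LDC, each index $j$ has $\Omega(n)$ disjoint sets of at most $q$ coordinates with the following property. For a uniformly random message, the product of the coordinates in each set has correlation $\Omega(1)$ in absolute value with $b_j$ [15, 2].

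Append $O(n)$ coordinates fixed to $+1$ or $-1$. They can be used to give all these sets a common size of at least $3$, and to make all correlations positive. So a constant-query LDC yields an $(O(n),L,O(1),\Omega(1))$-code.

**Theorem 2.** *(i) There are absolute constants $\epsilon_0,c>0$ such that, for all large $k$,*
$$s(k,\epsilon_0)\ge\exp\big(c(\log\log k)^2/\log\log\log k\big).$$
*(ii) For every $a\in(0,1)$ and all large $k$, we have $s(k,(\log k)^{-7/(1-a)})\ge k^a$.*

*Both bounds also hold for the size of coresets, on ensembles with $m,N\le k\,\mathrm{polylog}\,k$.*

*Proof.* For (i), take the code of [12] with the largest $L$ for which the padded length is at most $k/3$. Then $\log L=\Omega((\log\log k)^2/\log\log\log k)$. Apply Theorem 1. The factor $\log k$ lost for coresets is absorbed by decreasing $c$.

For (ii) we use Reed–Muller codes. Let $\mathbb F$ be a field of characteristic two whose size $q+1$ lies between $(\log k)^{2/(1-a)}$ and twice that number. Let $t$ be the largest integer with $n:=(q+1)^t\le k/3$. For large $k$,
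$$2\le t\le\log k\le(q+1)^{(1-a)/2}.$$
The polynomial functions on $\mathbb F^t$ of total degree at most $q-1$ form a space of dimension
$$L=\binom{t+q-1}{t}\ge\Big(\frac{q+1}t\Big)^t\ge n^{(1+a)/2}\ge\Big(\frac k{3(q+1)}\Big)^{(1+a)/2}.$$
Choose points $z_1,\dots,z_L$ at which their values can be prescribed freely, and a nontrivial additive character $\chi:\mathbb F\to\{\pm1\}$. Given $b$, choose such a polynomial $f$ with $\chi(f(z_j))=b_j$ for all $j$, and put $\mathrm{Enc}(b)=(\chi(f(z)))_{z\in\mathbb F^t}$.

Let $M_j$ consist of the lines through $z_j$, with $z_j$ removed. These are $(n-1)/q$ disjoint sets of size $q$. Since $\sum_{\lambda\in\mathbb F}\lambda^i=0$ for $0\le i\le q-1$, the polynomial $f$ sums to zero on every line. The product of $\mathrm{Enc}(b)$ over each member of $M_j$ is therefore $b_j$.

We obtain an $(n,L,q,1/2)$-code. Theorem 1 gives the lower bound $\Omega(L/\log k)\ge k^a$ at an accuracy $\Omega((\log k)^{-6/(1-a)})$, and (ii) follows. □

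## 4. THE ALGORITHM

### 4.1 The Basic Algorithm

The upper bounds are attained by the simplest method.

> **Algorithm 1: Sample and Optimize**
>
> **Input:** an ensemble and an integer $s$.
>
> 1. Draw $s$ clusterings uniformly and independently. Call them $C_1,\dots,C_s$.
> 2. Return a clustering $\hat P$ that minimizes $\sum_{j\le s}d(\hat P,C_j)$.

Let $0<\epsilon\le1/2$, and let $O=(O_1,\dots,O_k)$ be optimal for the whole ensemble. The case $\mathrm{OPT}=0$ is trivial. Otherwise put
$$D=20\,\mathrm{OPT},\qquad e_j=d(O,C_j),\qquad \bar e=\frac1s\sum_je_j,$$
so that $\mathbb E\,\bar e=\mathrm{OPT}$. In this section $P$ ranges over the clusterings with $d(P,O)\le D$. Define
$$\phi_j(P)=\mathrm{agr}(P,C_j)-\mathrm{agr}(O,C_j),\qquad \mathrm{Rad}(\phi)=\mathbb E_\xi\sup_P\frac1s\sum_j\xi_j\phi_j(P),$$
where the $\xi_j$ are independent random signs. We define $\mathrm{Rad}$ in the same way for other families of functions of $P$.

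With probability at least $0.9$ we have $\bar e\le10\,\mathrm{OPT}$, and then $d(\hat P,O)\le2\bar e\le D$. In that case $\mathrm{cost}(\hat P)-\mathrm{OPT}$ is at most
$$Z=\sup_P\Big(\mathrm{cost}(P)-\mathrm{OPT}+\frac1s\sum_j\phi_j(P)\Big)\ge0.$$
Symmetrization [17, Chapter 26] gives $\mathbb EZ\le2\,\mathbb E\,\mathrm{Rad}(\phi)$. By Markov's inequality, Algorithm 1 succeeds with probability at least $0.7$ whenever
$$\mathbb E\,\mathrm{Rad}(\phi)\le\epsilon\,\mathrm{OPT}/10.\tag{5}$$

**Key observation.** The optimum may be much smaller than $N$, so errors proportional to $N$ are unaffordable. However, the matching can change only among clusters that differ substantially from those of $O$, and these have small total size.

Fix the sample and $\eta\in(0,1/4]$. Number the clusters of $P=(P_l)$ and $C_j=(T_{jl})$ along fixed optimal matchings with $O$. Define
$$X=\{l:|P_l\triangle O_l|>\eta|O_l|\},\qquad U_j=\{l:|T_{jl}\triangle O_l|>|O_l|/4\}.$$
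Since $\sum_l|P_l\triangle O_l|\le2D$ and $\sum_l|T_{jl}\triangle O_l|=2e_j$, we have
$$\sum_{l\in X}|O_l|\le2D/\eta,\qquad\sum_{l\in U_j}|O_l|\le8e_j.\tag{6}$$
Take the sets $P_l$ ($l\in X$) and $O_l$ ($l\in U_j\setminus X$) on one side, and the sets $T_{jl}$ ($l\in X\cup U_j$) on the other. Let $\Gamma_j(P)$ be the largest total overlap of a matching between the two sides, minus $\sum_{l\in X\cup U_j}|O_l\cap T_{jl}|$.

**Lemma 4.** *We have $|\Gamma_j(P)|\le2D$, and*
$$\mathrm{Rad}(\phi)\le\mathrm{Rad}(\Gamma)+8\eta\bar e+D\sqrt{2\ln(2k)/s}+2\sqrt{D\bar e/s}.$$

*Proof.* The identity matching between $O$ and $C_j$ is optimal on every subset of the indices. Replacing $O_l$ by $P_l$ changes the optimum by at most $|P_l\triangle O_l|$. This proves the first claim.

If $l\notin X\cup U_j$, then $|P_l\cap T_{jl}|\ge|O_l|/2\ge|P_l\triangle T_{jl}|$. If these two clusters have other partners in a matching, those two pairs gain at most $|P_l\triangle T_{jl}|$, so exchanging partners does no harm. Hence some optimal matching of $P$ and $C_j$ contains all such pairs $(l,l)$.

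In the rest of the matching, replace $P_l$ by $O_l$ for $l\in U_j\setminus X$. By (6), this changes the optimum by at most $8\eta e_j$. Thus $|\phi_j-\Gamma_j-\Lambda_j|\le8\eta e_j$, where
$$\Lambda_j(P)=\sum_{l\notin X\cup U_j}\langle v_l,\mathbf 1_{T_{jl}}\rangle,\qquad v_l=\mathbf 1_{P_l}-\mathbf 1_{O_l}.$$

Write $\mathbf 1_{T_{jl}}=\mathbf 1_{O_l}+v'_{jl}$. We have $\sum_l|\langle v_l,\mathbf 1_{O_l}\rangle|\le D$ and $\sum_l\|v_l\|^2\le2D$. By Cauchy–Schwarz,
$$\sum_j\xi_j\Lambda_j(P)\le D\max_l\Big|\sum_{j:\,l\notin U_j}\xi_j\Big|+\sqrt{2D}\,\Big(\sum_l\Big\|\sum_{j:\,l\notin U_j}\xi_jv'_{jl}\Big\|^2\Big)^{1/2}.$$
The right side does not depend on $P$. Its expectation is at most $D\sqrt{2s\ln(2k)}+\sqrt{2D}\sqrt{2s\bar e}$. □

Call a set of vectors in $\mathbb R^s$ a *cover* if, for every $P$, it contains a vector $\gamma$ with
$$\frac1s\sum_j|\gamma_j-\Gamma_j(P)|=O(\eta)(D+\bar e),$$
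where the implied constant is absolute. Suppose that every sample has a cover of size at most $e^H$. Clip its vectors to $[-2D,2D]$. Massart's finite class lemma [17] then gives
$$\mathrm{Rad}(\Gamma)\le O(\eta)(D+\bar e)+2D\sqrt{2H/s}.$$
By Lemma 4, condition (5) holds if $\eta$ is a small constant multiple of $\epsilon$ and
$$s\ge C\,(H+\ln 2k)/\epsilon^2\tag{7}$$
for a large constant $C$. It remains to construct small covers.

### 4.2 Removing the Dependence on the Number of Objects

We describe a cluster of $P$ by a few clusters of the sample. The following greedy approximation is in the style of Frieze and Kannan [13]. It is proved in Appendix A.

**Lemma 5.** *Let $\mathcal T$ be a family of nonempty sets, $\zeta\in(0,1)$, $\nu>0$, and $S$ a set with $|S|\le\nu$. There is a vector $g=\zeta\sqrt\nu\sum_i\pm\mathbf 1_{T_i}/\sqrt{|T_i|}$, with at most $\zeta^{-2}$ terms and all $T_i\in\mathcal T$, such that*
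$$\big|\langle g,\mathbf 1_T\rangle-|S\cap T|\big|\le\zeta\sqrt{\nu|T|}\qquad\text{for all }T\in\mathcal T.$$

We call $\nu$ the *mass* of $S$. The *record* of $S$ consists of $\nu$ and the signed list of the $T_i$. The mass of a set $T\in\mathcal T$ is $|T|$. From the record one can compute the weights
$$w(S,T)=\big(\langle g,\mathbf 1_T\rangle-2\zeta(\nu+|T|)\big)^+.$$
Since $\sqrt{\nu|T|}\le(\nu+|T|)/2$, they satisfy
$$|S\cap T|-3\zeta(\nu+|T|)\le w(S,T)\le|S\cap T|,\tag{8}$$
$$w(S,T)>0\ \Longrightarrow\ |S\cap T|>\zeta(\nu+|T|).\tag{9}$$

Take $\zeta=\eta^2$, and let $\mathcal T$ consist of the nonempty clusters of the sample. For $l\in X$, let the mass $\nu_l$ of $P_l$ be the least positive multiple of $D/k$ that is at least $|P_l|+|O_l|$. By (6),
$$\sum_{l\in X}\nu_l\le4D/\eta+3D\le5D/\eta.\tag{10}$$
Thus each $\nu_l$ takes at most $5k/\eta$ values. An index together with its record can be written with $O(\eta^{-4}\log(sk/\eta))$ bits. The sets $O_l$ do not depend on $P$ and need no records. For them we use $g=\mathbf 1_{O_l}$ and mass $|O_l|$.

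For $Y\subseteq X$, define a bipartite graph $G_j(Y)$ as follows.

- The left vertices are $P_l$ ($l\in Y$) and $O_l$ ($l\in U_j\setminus Y$).
- The right vertices are $T_{jl}$ ($l\in Y\cup U_j$).
- The edges are the pairs of positive weight $w$. Vertices of mass zero are omitted.

Given the sample and $O$, this graph is determined by $Y$ and its records. Let $G_j^+$ be the graph defined in the same way on the union of these vertex sets over all $Y$. Each $G_j(Y)$ is an induced subgraph of $G_j^+$. By (6) and (10), the total mass of $G_j^+$ is $O(D/\eta+e_j)$.

Write $W(G)$ for the maximum weight of a matching in $G$. Summing (8) along a matching gives
$$\Big|W(G_j(X))-\sum_{l\in X\cup U_j}|O_l\cap T_{jl}|-\Gamma_j(P)\Big|=O(\eta)(D+e_j).\tag{11}$$
The possible sets $X$ and their records therefore give a cover with $H=O(k\eta^{-4}\log(sk/\eta))$. Substituting this in (7) proves the following theorem.

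**Theorem 3.** *For $0<\epsilon\le1/2$, Algorithm 1 with $s=O(k\epsilon^{-6}\log(k/\epsilon))$ returns a $(1+\epsilon)$-approximation with probability at least $2/3$, for all $N$ and $m$.*

Together with Theorem 2(ii), this shows that the infimum of the exponents $a$ for which $s(k,\epsilon)\le k^a\,\mathrm{poly}(1/\epsilon)$ is exactly $1$.

### 4.3 Reducing the Sample Size via Locality

For fixed $\epsilon$, a vanishing fraction of the records is enough. The idea of decoding from a random subset of the symbols is that of Katz and Trevisan [15]; see [8] for adaptive decoders. To use it, we need to express the matching weight as a sum of local terms. Local approximations of matchings are well known [16], and Appendix B proves the version we need.

**Lemma 6.** *For every $\zeta\in(0,1)$ there are $R=O(\zeta^{-4})$ and a deterministic rule with the following property. Let $G$ be a bipartite graph of degree at most $2/\zeta$, with named vertices, masses $\nu(u)>0$, and weights $0\le w(u,v)\le\min(\nu(u),\nu(v))$. The rule gives each vertex $u$ a number $y_u\in[0,\nu(u)]$ that depends only on the ball of radius $R$ around $u$, and*
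$$W(G)\le\sum_uy_u\le W(G)+\zeta\sum_u\nu(u).$$

The right vertices of $G_j^+$ are disjoint sets, and its left vertices cover each object at most twice. By (9), its degree is at most $2/\zeta$, and the masses of adjacent vertices differ by a factor of at most $1/\zeta$. So Lemma 6 applies to all the graphs $G_j(Y)$. A ball of radius $R$ in $G_j^+$ has at most $B=(2/\zeta)^{R+1}$ vertices.

**Lemma 7.** *If $k$ is large enough in terms of $\eta$, there is a cover with $H=O_\eta(k^{1-1/(8B)}\log(sk))$.*

*Proof.* Fix $P$. For $Y\subseteq X$, apply the rule to $G_j(Y)$ and put
$$\tilde\Gamma_j(Y)=\sum_uy_u-\sum_{l\in Y\cup U_j}|O_l\cap T_{jl}|.$$
By (11) and Lemma 6, $\tilde\Gamma_j(X)$ is within $O(\eta)(D+e_j)$ of $\Gamma_j(P)$. Charge each subtracted term to the vertex $T_{jl}$, and let absent vertices contribute zero. Then
$$\tilde\Gamma_j(Y)=\sum_{u\in G_j^+}z_u(Y),\qquad|z_u(Y)|\le\nu(u).$$

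An index $l\in X$ controls the presence of at most three vertices: $P_l$, $O_l$ if $l\in U_j$, and $T_{jl}$ if $l\notin U_j$. Each of them has mass at most $2\nu_l$. Let $I_u$ be the set of indices that control a vertex within distance $R$ of $u$ in $G_j^+$. Then:

- $z_u(Y)$ depends only on $Y\cap I_u$, and $|I_u|\le B$;
- each index belongs to at most $3B$ of the sets $I_u$;
- $\nu(u)\le2\zeta^{-R}\nu_l$ for every $l\in I_u$.

Call $l$ *light* if $\nu_l<D/\sqrt k$. Put $p=k^{-1/(8B)}$. Keep each $l\in X$ independently with probability $p_l$, where $p_l=p$ for light indices and $p_l=1$ otherwise. By (10), the expected number kept is at most $pk+5\sqrt k/\eta=O_\eta(pk)$.

Regard $\tilde\Gamma_j$ and $z_u$ as multilinear polynomials in the indicator vector of $Y$. Evaluate them at the point whose $l$-th coordinate is $1/p_l$ if $l$ is kept and $0$ otherwise. Call the results $\gamma_j$ and $\hat z_u$. The coordinates are independent with mean one, so $\mathbb E\gamma_j=\tilde\Gamma_j(X)$.

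Only monomials in the kept indices contribute to $\gamma_j$. By Möbius inversion, their coefficients are determined by the values of $\tilde\Gamma_j$ on subsets of the kept indices. **Hence the kept indices and their records determine the whole vector $\gamma$.**

We next bound the variance. The interpolation formula for multilinear polynomials gives $|\hat z_u|\le(2/p)^B\nu(u)$. The variable $\hat z_u$ is constant unless $I_u$ contains a light index, and in that case $\nu(u)\le2\zeta^{-R}D/\sqrt k$. Each $I_u$ meets at most $3B^2$ of the sets $I_{u'}$. Therefore
$$\mathrm{Var}\,\gamma_j\le3B^2\Big(\frac2p\Big)^{2B}\frac{2\zeta^{-R}D}{\sqrt k}\sum_u\nu(u)=O_\eta\big(k^{-1/4}D(D+e_j)\big).$$
For large $k$ this gives $\mathbb E|\gamma_j-\tilde\Gamma_j(X)|\le\eta(D+e_j)$.

By Markov's inequality, there is an outcome in which both the number of kept indices and the average error over $j$ are at most three times the bounds on their expectations. Its vector $\gamma$ is close enough to $\Gamma(P)$, and is specified by $O_\eta(pk\log(sk))$ bits. □

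We substitute Lemma 7 in (7), and use Theorem 3 when $k$ is bounded in terms of $\epsilon$. With $c(\epsilon)=1/(9B)$ we obtain the following.

**Theorem 4.** *For every $0<\epsilon\le1/2$ there is $c(\epsilon)\ge\exp(-\mathrm{poly}(1/\epsilon))$ such that Algorithm 1 with $s=O_\epsilon(k^{1-c(\epsilon)})$ returns a $(1+\epsilon)$-approximation with probability at least $2/3$, for all $N$ and $m$.*

## 5. THE REMAINING GAP

For small fixed $\epsilon$, the function $s(k,\epsilon)$ grows faster than every power of $\log k$ and no faster than $k^{1-c}$. We now show what it would mean to decide whether it grows polynomially.

In a *sequential private information retrieval (PIR) scheme*, several servers hold the same string $b\in\{\pm1\}^L$. A user with an index $j$ contacts them one after another, once each, and outputs $b_j$ with probability at least $0.99$. All parties may use randomness, and a query may depend on earlier answers. For every $b$, the query to each server must have a distribution independent of $j$. This is a multi-round form of the model of [6].

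**Theorem 5.** *(i) If $s(k,\epsilon)=k^{o(1)}$ for every fixed $\epsilon$, then every family of binary constant-query LDCs has superpolynomial length.*

*(ii) Fix $\epsilon,a>0$. Suppose that for infinitely many $k$ there is an ensemble with $N\le k^{1/a}$ on which Algorithm 1, with $s=\lceil k^a\rceil$, has cost above $\mathrm{OPT}+\epsilon N$ with probability greater than $1/3$. Then for infinitely many $L$ there is a sequential PIR scheme for $L$ bits with $O(1)$ servers and $O(\log L)$ bits of communication.*

*Proof.* For (i), Theorem 1 and Section 3.2 give $L=O(1+s(O(n),\epsilon))$ for a fixed $\epsilon$. Hence $L=n^{o(1)}$.

For (ii), consider the functions $f_P(C)=\mathrm{agr}(P,C)/N$. Clusterings $C_1,\dots,C_L$ are *$\gamma$-shattered* if there are thresholds $\tau_j$ such that every $b\in\{\pm1\}^L$ has a clustering $P^b$ with
$$b_j\big(f_{P^b}(C_j)-\tau_j\big)\ge\gamma\qquad\text{for all }j.$$
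Alon *et al.* [1] prove the following for $\gamma$ a suitable constant multiple of $\epsilon$. If no $L$ points are $\gamma$-shattered, then $O_\epsilon(L\log^2L)$ samples estimate the means of all the functions within $\epsilon/2$, with probability at least $2/3$. So for large $k$, the hypothesis gives $L=\lceil k^{a/2}\rceil$ shattered clusterings. It suffices for the user to estimate $f_{P^b}(C_j)$ with error less than $\gamma$.

Put $\zeta=\gamma/32$. The servers compute records for the nonempty clusters of $P^b$, with masses equal to sizes and with $\mathcal T$ consisting of the nonempty clusters of $C_1,\dots,C_L$. Let $G$ be the resulting weighted graph between $P^b$ and $C_j$. By (8) and Lemma 6, $\frac1N\sum_uy_u$ is within $8\zeta$ of $f_{P^b}(C_j)$. Let $S$ and $T$ be the clusters of a uniformly random object in $P^b$ and $C_j$. Then
$$y_S/|S|+y_T/|T|\tag{12}$$
lies in $[0,2]$ and has mean $\frac1N\sum_uy_u$.

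A query is an object. The server returns the name and record of its cluster in $P^b$, and a uniformly random object of that cluster. This takes $O_\gamma(\log(NLk))=O(\log L)$ bits.

The user grows a tree of objects of depth $R$ from a uniformly random root. Every node is sent to $r$ new servers. An internal node has $2r$ children: the $r$ objects returned, and $r$ uniformly random objects of its cluster in $C_j$. Resampling within a cluster preserves the uniform distribution on objects. Hence every query is uniformly distributed, whatever $j$ and $b$ are.

Suppose that a vertex $u$ of $G$ contains an internal node of the tree. By (9), any given neighbor of $u$ contains a child of that node with probability at least $1-e^{-\zeta r}$. So with probability at least $1-2Be^{-\zeta r}$, the user discovers both balls of radius $R$ around the clusters of the root.

The user applies the rule of Lemma 6 to the subgraph induced by the discovered vertices, and evaluates (12). The result always lies in $[0,2]$, and it is correct when both balls were discovered. For a large constant $r$, its mean is within $\gamma/2$ of $f_{P^b}(C_j)$. Averaging $O(\gamma^{-2})$ repetitions, with new servers, determines $b_j$ with probability at least $0.99$. □

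To our knowledge, both conclusions of Theorem 5 are open. The constant-server PIR schemes that we know, such as [12, 11], communicate more than any power of $\log L$. The restrictions in (ii) fit our construction: for fixed $q$ and $\delta$, the ensembles of Section 3 have $N=O(k)$ and force an error of $\Omega(N)$.

## 6. CONCLUSION

Matching unnamed clusters is expressive enough to decode error-correcting codes, and this limits how far an ensemble can be thinned. Among sample bounds polynomial in $1/\epsilon$, the best exponent of $k$ is one. For small fixed $\epsilon$, the required sample is sublinear but more than polylogarithmic. Its exact growth remains open. So does the sample complexity of the fractional objective of [10], for which we have proved only the coreset lower bounds.

## APPENDIX

### A. PROOF OF LEMMA 5

Start with $g=0$. If some $T\in\mathcal T$ violates the inequality, the unit vector $v=\mathbf 1_T/\sqrt{|T|}$ satisfies $|\langle\mathbf 1_S-g,v\rangle|>\zeta\sqrt\nu$. Add $\pm\zeta\sqrt\nu\,v$ to $g$, with the sign of this inner product. Then $\|\mathbf 1_S-g\|^2$ falls by more than $2\zeta^2\nu-\zeta^2\nu=\zeta^2\nu$. It is initially at most $\nu$, so the process stops after at most $\zeta^{-2}$ steps. □

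### B. PROOF OF LEMMA 6

Write $S$ for left vertices and $T$ for right vertices. For a vector $\lambda$ with coordinates $\lambda_T\in[0,1]$, put
$$y_T(\lambda)=\nu(T)\lambda_T,\qquad y_S(\lambda)=\max\Big(0,\ \max_{T\sim S}\big(w(S,T)-y_T(\lambda)\big)\Big).$$
Each $y_u(\lambda)$ lies in $[0,\nu(u)]$. The function $\Phi(\lambda)=\sum_uy_u(\lambda)$ is convex. Its minimum is $W(G)$ by duality for bipartite matching, since a price above $\nu(T)$ is never needed.

Use the inner product $\sum_T\nu(T)\lambda_T\lambda'_T$, and let $V=\sum_u\nu(u)$. The cube of feasible $\lambda$ has diameter at most $\sqrt V$, and projection onto it acts coordinatewise. Let each $S$ with $y_S(\lambda)>0$ choose a neighbor that attains the maximum, breaking ties by name. The vector with coordinates
$$1-|\{S: S\text{ chooses }T\}|$$
is a subgradient of $\Phi$, of norm at most $2\sqrt V/\zeta$.

Run $t=\lceil4\zeta^{-4}\rceil$ steps of projected subgradient descent from $\lambda=0$, with step size $\alpha=\zeta/(2\sqrt t)$. By the standard bound [5, Section 3.1], the average iterate $\bar\lambda$ satisfies
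$$\Phi(\bar\lambda)-W(G)\le\frac V{2\alpha t}+\frac\alpha2\cdot\frac{4V}{\zeta^2}=\frac{2V}{\zeta\sqrt t}\le\zeta V.$$
Output $y_u=y_u(\bar\lambda)$. The step size does not depend on $G$, and each step updates $\lambda_T$ from data within distance two of $T$. Hence $y_u$ depends only on the ball of radius $R=2t+1$ around $u$. □
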